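# Prior Annealing Does Not Sparsify Gradually: A First-Order Transition at $(\log n)^2$ Redundant Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior annealing leads from an over-parameterized neural network to a sparse one by strengthening a mixture Gaussian prior. We ask where along this path the posterior becomes sparse, and how. For a tanh network with one hidden layer of width $N$, inclusion probability $\lambda$ and sample size $n$, there is a first-order phase transition at $N\lambda^2=c_*(\log n)^2$. Below it, the posterior selects the true structure and satisfies a Bernstein–von Mises theorem. Immediately above it, every input feeds order $(\log n)^2$ redundant units that cancel one another, and predictions have no root-$n$ normal limit. The constant $c_*$ solves an isocapacitary problem. For slabs of moderate variance, it and the law of the redundant weights are given by elliptic integrals. Structure selection also fails above $c_*$ in deep networks with a wide first layer.

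## 1 Introduction

Sparse Bayesian neural networks are meant to be trained like wide networks and used for inference like small parametric models. Sun, Xiong and Liang (2021) connect the two regimes by prior annealing. They begin with a layer wider than the sample size, put a mixture Gaussian prior on each connection, and slowly raise the power of this prior from zero to one. Their statistical theory concerns the end of the path. This leaves a question: *at what strength of the prior does the posterior of a wide network become that of the true sparse network, and do the redundant units leave one by one?*

Two lines of work bear on it. The first studies sparse priors. Polson and Ročková (2018) proved posterior contraction, and Wang and Ročková (2020) proved normality of smooth functionals. Sun, Song and Liang (2021) and Sun, Xiong and Liang (2021) obtained structure selection and normality of predictions. These last results take $\lambda$ polynomially smaller than the reciprocal of the number of connections. They also assume that the posterior identifies the structure once it identifies the regression function.

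The second line studies redundancy in a fixed architecture. Singular learning theory shows that redundant units lower the log evidence by a multiple of $\log n$ (Watanabe, 2009; Kurumadani, 2026). For $k$ bias-free tanh units on one input, this multiple is about $\sqrt k/2$ (Aoyagi and Watanabe, 2005). That is the closest earlier result, but it holds for fixed $k$, whereas our transition occurs at $k\asymp(\log n)^2$. Rügamer (2026) describes redundant ReLU units under a dense prior. Rubin, Seroussi and Ringel (2024) study a different first-order transition, in feature learning, by methods of statistical physics.

Under the prior, each input is joined to the output through about $m=N\lambda^2$ units. One redundant unit has Bayes factor $n^{-1/2+o(1)}$, which suggests that $m$ could be almost $\sqrt n$ without harm. Collective cancellation makes the true threshold much smaller. We make two contributions.

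- We find the exact threshold $m=c_*(\log n)^2$ for structure selection and root-$n$ normality, with no assumption on the posterior.
- We compute the evidence on both sides, prove that the number of redundant units jumps, and locate the jump on the annealing path.

Some ingredients have precedents. Squared-logarithmic small-ball exponents are known for analytic Gaussian processes (Aurzada et al., 2008), in some cases with elliptic constants (Karol' and Nazarov, 2010). The link between Cauchy matrices and condensers is classical; see Beckermann and Townsend (2017). Balancing a hole in a Poisson process against a spectral cost goes back to Donsker and Varadhan (1975). Our main technical step, Lemma A.3, is a small-ball bound that is uniform in the number of units and has the sharp constant.

Section 2 states the results, Section 3 applies them to annealing, Section 4 evaluates the constants, and Section 5 concludes. Proofs are in the appendix.

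## 2 A Sharp Threshold for Sparse Bayesian Networks

### 2.1 Model and assumptions

The data $D_n$ are $n$ independent copies of $(x,y)$, where $y=\mu^*(x)+\epsilon$ and $\epsilon\sim N(0,1)$ is independent of $x$. For $\theta=(b,w)\in\mathbb R^{1+p}$, with coordinates numbered $0,\dots,p$, put $\phi_\theta(x)=\tanh(b+w\cdot x)$. The network is
$$\mu(\beta,x)=a_0+\sum_{i=1}^N a_i\phi_{\theta_i}(x).$$
All coordinates of $\beta$ are independent with prior
$$\lambda N(0,\sigma_n^2)+(1-\lambda)P_{0,n}. \tag{1}$$
A latent indicator records whether a coordinate comes from the slab $N(0,\sigma_n^2)$ or the spike $P_{0,n}$. Write $\Pi$ for the joint prior, $L=\log n$ and $m=N\lambda^2$. We assume:

- **A.1** The dimension $p$ is fixed, and $x$ has a density on $\Omega=[-1,1]^p$ that is bounded above and away from zero.
- **A.2** The truth $\mu^*=a_0^*+\sum_{l=1}^r a_l^*\phi_{\theta_l^*}$ is fixed, with $r\ge0$, $a_l^*\neq0$ for $l\ge1$, and $\theta_l^*\ne\pm\theta_{l'}^*$ for $l\ne l'$. The support $T_l^*$ of each $\theta_l^*$ has at least two elements.
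- **A.3** We have $\log N\asymp\log n$, $\lambda\to0$, $\sigma_n\to\sigma\in(0,\infty)$ and $m/L^2\to c\in(0,\infty]$. The spike satisfies $P_{0,n}\{|u|>t/(Nn^2)\}\le4e^{-t^2/2}$ for all $t>0$.

The spike may be a point mass at zero, or $N(0,\sigma_0^2)$ with $\sigma_0\le1/(Nn^2)$. The extra generality is needed for annealed priors.

If $a_i$ is in the slab, the *type* $T_i\subset\{0,\dots,p\}$ of unit $i$ is the set of slab coordinates of $\theta_i$. Otherwise $T_i=\emptyset$. A unit is *live* if its type contains some $j\ge1$, and *simple* if its type is $\{j\}$ with $j\ge1$. By A.2, no true unit is simple.

Let $K_j(A)$ count the units of type $\{j\}$ with $|w_{ij}|\in A$, and put $K_j=K_j([0,\infty))$. Let $\mathcal T$ be the event that there are exactly $r$ live units and that their types are $T_1^*,\dots,T_r^*$. An event holds *a posteriori* if its posterior probability tends to one in probability.

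### 2.2 The critical constant

Put $\alpha=\pi/2$. For $w,w'\ge0$ define
$$z(w)=\sqrt{1+w^2/\alpha^2},\qquad G(w,w')=\log\frac{z(w)+z(w')}{|z(w)-z(w')|}.$$
For compact $S\subset[0,\infty)$, let $1/\operatorname{cap}(S)$ be the infimum of $\iint G\,d\nu\,d\nu$ over probability measures $\nu$ on $S$, with $\operatorname{cap}(\emptyset)=0$. This is the Green capacity of $z(S)$ in the right half-plane. Let $Q$ be the law of $|N(0,\sigma^2)|$, and set
$$\Psi(c)=\sup_S\Big\{cQ(S)-\frac{\operatorname{cap}(S)}8\Big\},\qquad c_*=\inf_{S:\,Q(S)>0}\frac{\operatorname{cap}(S)}{8Q(S)}. \tag{2}$$
In units of $L^2$, the first term in $\Psi$ is the log prior mass gained by allowing redundant weights in $S$. The second is the cost of making those units cancel.

**Proposition 2.1.**

(i) We have $0<c_*<\infty$. The function $\Psi$ is convex, vanishes on $(0,c_*]$, and has right derivative $q_*:=\Psi'(c_*+)>0$.

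(ii) If $\sigma\le(1+\sqrt2)\pi/2$, both extrema in (2) may be restricted to intervals $[0,W]$. Moreover,
$$\operatorname{cap}[0,W]=\frac{\mathbf K(\xi)}{\pi\,\mathbf K(\sqrt{1-\xi^2})},\qquad \xi=\frac{W}{\sqrt{W^2+\pi^2/4}}, \tag{3}$$
where $\mathbf K(\xi)=\int_0^{\pi/2}(1-\xi^2\sin^2t)^{-1/2}dt$.

### 2.3 Evidence, structure selection and asymptotic normality

Let $Z_n$ be the marginal likelihood divided by the likelihood at $\mu^*$.

**Theorem 2.1.** *Under A.1–A.3 with $c<\infty$, $L^{-2}\log Z_n\to-p\{c-\Psi(c)\}$ in probability.*

By Proposition 2.1, the limit has a corner at $c_*$. The next two theorems describe the two phases.

Units of type $\{0\}$ only shift the output. Let $\tilde a_0$ be $\sum_{T_i=\{0\}}a_i\tanh b_i$, plus $a_0$ if $a_0$ is in the slab. On $\mathcal T$, let $\vartheta$ collect $\tilde a_0$ and the slab weights of the live units. Choose the order and signs of these units so that $\vartheta$ is closest to its true value $\vartheta^*$. Let $\dot\mu$ be the gradient in $\vartheta$ of this small network at $\vartheta^*$, and put
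$$\mathcal I=E\,\dot\mu(x)\dot\mu(x)^\top,\qquad \Delta_n=n^{-1/2}\sum_{t=1}^n\epsilon^{(t)}\dot\mu(x^{(t)}).$$

**Theorem 2.2 (sparse phase).** *Assume A.1–A.3 with $c<c_*$. Then $\mathcal T$ holds a posteriori and $\mathcal I$ is invertible. The total variation distance between the posterior of $\sqrt n(\vartheta-\vartheta^*)$ and $N(\mathcal I^{-1}\Delta_n,\mathcal I^{-1})$ tends to zero in probability. For each $x_0\in\Omega$, equal-tailed credible intervals for $\mu(\beta,x_0)$ have length of order $n^{-1/2}$ and asymptotically exact coverage.*

**Theorem 2.3 (redundant phase).** *Assume A.1–A.3 with $c_*<c\le\infty$. Fix $j\in\{1,\dots,p\}$ and $\varepsilon>0$.*

*(i) A posteriori, $\Psi'(c-)-\varepsilon\le K_j/m\le\Psi'(c+)+\varepsilon$, where both derivatives are read as $1$ if $c=\infty$. In particular, $K_j\ge(q_*-\varepsilon)m$.*

*(ii) Suppose that $\sigma\le(1+\sqrt2)\pi/2$ and that $\Psi$ is differentiable at $c<\infty$, which excludes at most countably many $c$. Then $cQ[0,W]-\operatorname{cap}[0,W]/8$ has a unique maximizer $W_c>0$. For each Borel set $A$, a posteriori,*
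$$|K_j(A)/m-Q(A\cap[0,W_c])|\le\varepsilon .$$

*(iii) For each $x_0\in\Omega\setminus\{0\}$ and $M<\infty$,*
$$\sup_{u\in\mathbb R}\Pi\big(|\mu(\beta,x_0)-u|\le M/\sqrt n\mid D_n\big)\to0\quad\text{in probability}.$$

Thus above $c_*$ every input is selected, whether or not $\mu^*$ depends on it. By (ii), the redundant input weights follow the slab up to a hard cutoff. They are of order one, so thresholding at the scale of the spike does not remove them. For $c<\infty$ the posterior still contracts to $\mu^*$ at rate $L^8/\sqrt n$ (Lemma A.6).

### 2.4 Deeper networks

Now follow the layer of width $N$ by a fixed number of tanh layers of fixed widths, with prior (1) on every weight and bias. Replace A.2 by the assumption that $\mu^*$ is computed by a fixed subnetwork, each of whose hidden units lies on a path of nonzero weights from an input to the output. Let $r_2\ge1$ be its number of second-layer units. Let $\mathcal T$ be the event that the union of all slab paths from inputs to the output is a copy of its graph.

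**Theorem 2.4.** *In this setting, under A.1 and A.3 with $c_*<c<\infty$,*
$$\Pi(\mathcal T\mid D_n)\le\exp\{-p\,r_2\Psi(c)L^2+o_P(L^2)\}.$$

We do not claim a converse for deep networks.

## 3 The Transition along the Prior Annealing Path

Let $\pi_n$ be the density of $\lambda_0N(0,\sigma_1^2)+(1-\lambda_0)N(0,\sigma_0^2)$. At unit temperature, the algorithm of Sun, Xiong and Liang (2021) targets the posterior whose coordinate prior is proportional to $\pi_n^\eta$, with $\eta$ increasing to one.

Fix $\sigma_1$ and take $N=\lfloor n^\nu\rfloor$, $\lambda_0=n^{-u}$ and $\sigma_0=\sigma_1n^{-v}$, where $\nu>0$, $u>\nu/2$ and $v>\nu+2$. Put
$$\eta_0=\frac{\nu+2v}{2u+2v}\in(0,1),\qquad \eta_n(c)=\eta_0-\frac{\log(cL^2)}{2(u+v)L}.$$

**Corollary 3.1.** *For $0<c<\infty$, the normalized prior $\pi_n^{\eta_n(c)}$ has the form (1) and satisfies A.3 with this $c$ and $\sigma^2=\sigma_1^2/\eta_0$. Hence Theorems 2.1–2.4 apply to the annealed posterior.*

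Between $\eta_n(c_*+\varepsilon)$ and $\eta_n(c_*-\varepsilon)$, the prior mean number of live units changes by a factor $1+O(\varepsilon)$. Over the same interval, with one hidden layer, the posterior number of redundant units falls from at least $(q_*-\varepsilon)c_*L^2$ per input to zero.

## 4 Numerical Illustration

For $\sigma=1$, formula (3) gives the following values.

| $W$ | 1.0 | 1.4 | 1.485 | $\pi/2$ | 2.0 |
|---|---|---|---|---|---|
| $\operatorname{cap}[0,W]/(8Q[0,W])$ | 0.04754 | 0.04502 | 0.04497 | 0.04502 | 0.04653 |

Numerically, $c_*\approx0.045$, the critical cutoff is near $1.5$, and $q_*\approx0.86$. Just before becoming sparse, the posterior still holds about 86% of the simple units that the prior expects. These are limiting constants. We ran no simulations, and finite-sample corrections may be substantial.

## 5 Conclusion

A wide tanh layer under a mixture Gaussian prior becomes a regular parametric model abruptly, at $\lambda=\sqrt{c_*/N}\,\log n$. The analysis concerns the target distributions of annealing, with fixed input dimension and a fixed true network. It does not treat the running time of a sampler, the regime $m=o(L^2)$, or the selected structure at $c=c_*$. The exact threshold for deep networks remains open.

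## A Supplementary Material

Throughout, $n$ is large, and $C,\kappa$ are positive constants that may change from line to line. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform probability on $\Omega$ or $[-1,1]$. We write $Q_n$ for the law of $|N(0,\sigma_n^2)|$, so that $Q_n\to Q$ in total variation. Put $\delta=L^8/\sqrt n$.

We use two standard facts about a compact $S$ of positive capacity.

- **(P1)** Some probability measure $\nu$ on $S$ satisfies $\int G(w,w')\,d\nu(w')\le1/\operatorname{cap}(S)$ for every $w$ (Saff and Totik, 1997, Section II.5).
- **(P2)** $\liminf_{d\to\infty}d^{-2}\min_{w\in S^d}\sum_{i\ne i'}G(w_i,w_{i'})\ge1/\operatorname{cap}(S)$. To see this, truncate $G$, take a weak limit of the empirical measures, and remove the truncation.

Sums over $i\neq i'$ run over ordered pairs.

### A.1 Proof of Proposition 2.1

Use the coordinate $s=\log z(w)$, in which $G=\log\coth(|s-s'|/2)$. Let $|S|$ be Lebesgue measure in this coordinate, and let $S^\sharp$ be the interval $0\le s\le|S|$.

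The map $s\mapsto|S\cap[0,s]|$ is a contraction of $S$ onto $S^\sharp$. Lifting a measure through a Borel right inverse cannot increase its energy. Hence
$$\operatorname{cap}(S)\ge\operatorname{cap}(S^\sharp). \tag{4}$$
The uniform measure on an interval of length $u\le1$ has energy at most $\log(1/u)+C$. Therefore $\min(|S|,1)\le Ce^{-1/\operatorname{cap}(S)}$.

The density of $Q$ in the coordinate $s$ is
$$\psi(s)\propto e^{-w^2/2\sigma^2}(w^2+\alpha^2)/w .$$
It is at most $Cs^{-1/2}$, and so is the density of $Q_n$. Thus
$$\max\{Q(S),Q_n(S)\}\le C\exp\{-1/(2\operatorname{cap}(S))\}. \tag{5}$$
Consequently $\operatorname{cap}(S)/Q(S)$ is bounded away from zero and tends to infinity as $Q(S)\to0$. So $0<c_*<\infty$, and a minimizing sequence for $c_*$ has $\liminf Q(S_k)=q>0$. This gives $\Psi(c)\ge q(c-c_*)$ for $c>c_*$. The rest of (i) is immediate from (2).

For (ii), the derivative of $\log\psi$ with respect to $w$ is
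$$w\Big\{\frac{w^2-\alpha^2}{w^2(w^2+\alpha^2)}-\frac1{\sigma^2}\Big\}.$$
The first fraction has maximum $\{(1+\sqrt2)\alpha\}^{-2}$, attained at one point. So $\psi$ is strictly decreasing and $Q(S)\le Q(S^\sharp)$. With (4), this reduces (2) to intervals $[0,W]$.

The map $z\mapsto(z-1)/(z+1)$ sends the half-plane to the unit disc and $z([0,W])$ to a segment $[0,y]$. The Green capacity of that segment is the reciprocal of the Grötzsch modulus $\frac\pi2\mathbf K(\sqrt{1-y^2})/\mathbf K(y)$. By Landen's identity, this modulus is twice its value at $2\sqrt y/(1+y)=\xi$ (Anderson et al., 1997, Chapter 5). This proves (3). ∎

### A.2 Cancellation among simple units

For $w\in[0,\infty)^k$, let $g(x)=\sum_{i=1}^ka_i\tanh(w_ix)$ on $[-1,1]$, and define $\Gamma$ by $\|g\|^2=a^\top\Gamma a$. Let $\mathsf C$ be the matrix with entries $w_iw_{i'}/(z(w_i)+z(w_{i'}))$.

**Lemma A.1.** *If $k\le N$ and $\max w_i\le L^2$, then $\Gamma\preceq L^{25}\mathsf C+e^{-L^2}I$ and $\mathsf C\preceq L^{25}\Gamma+e^{-L^2}I$.*

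*Proof.* Put $\|f\|_*^2=\int_{-1}^1f(x)^2x^{-2}\sqrt{1-x^2}\,dx$ and $\tau(u)=2u/(u^2+\alpha^2)$. The substitution $x=(1+t^2)^{-1/2}$ gives, with $z=z(w)$ and $z'=z(w')$,
$$\langle\tau(w\,\cdot),\tau(w'\cdot)\rangle_*=\frac{4ww'}{\alpha^4}\int_{\mathbb R}\frac{t^2\,dt}{(z^2+t^2)(z'^2+t^2)}=\frac{4\pi}{\alpha^4}\,\frac{ww'}{z+z'}.$$
The partial fraction expansion of tanh reads $\tanh u=\sum_{q\ge1\text{ odd}}q^{-1}\tau(u/q)$. By a change of variable, the operator $f\mapsto q^{-1}f(\cdot/q)$ has $\|\cdot\|_*$-norm at most $q^{-3/2}$. Since $\sum_{q\ge3\text{ odd}}q^{-3/2}<2^{-1/2}$, we obtain
$$\kappa\,a^\top\mathsf Ca\le\|g\|_*^2\le C\,a^\top\mathsf Ca .$$

It remains to compare the norms. Each $\tanh(w_ix)/x$ is analytic and bounded by $CL^2$ on $|\operatorname{Im}x|\le L^{-2}$. By Bernstein's approximation theorem, $g(x)=x\{P(x)+E(x)\}$, where $P$ is a polynomial of degree at most $M=\lceil L^4\rceil$ and $\|E\|_\infty\le CL^4e^{-L^2}\sqrt N\,|a|$.

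By Markov's polynomial inequality, $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(2M^2)$. So both $\|xP\|$ and $\|xP\|_*$ lie between $\kappa M^{-3}\|P\|_\infty$ and $2\|P\|_\infty$. Both inequalities follow. ∎

Now let the $a_i$ be independent $N(0,\sigma_n^2)$. Gaussian integration and Cauchy's determinant formula give
$$Ee^{-t\|g\|^2/2}=\det(I+t\sigma_n^2\Gamma)^{-1/2}, \tag{6}$$
$$\Xi_t:=\det(I+t\mathsf C)=\sum_{J\subset\{1,\dots,k\}}\Big(\prod_{i\in J}\frac{tw_i^2}{2z(w_i)}\Big)\exp\Big\{-\sum_{i\ne i'\in J}G(w_i,w_{i'})\Big\}. \tag{7}$$
For $t\le n^C$, the additive terms in Lemma A.1 change these determinants by a factor $1+o(1)$.

**Lemma A.2.** *Fix a compact $S$ of positive capacity. Uniformly over $k\le2pm$ and $w\in S^k$,*
$$-\log P\{\|g\|\le n^{-1/2}/(2p)\}\le\{\operatorname{cap}(S)/8+o(1)\}(L+\log m)^2 .$$

*Proof.* Apply (6) with $t=nL^3$, and put $t'=nL^{29}$. By Lemma A.1, the probability is at least $(2\Xi_{t'})^{-1/2}-e^{-L^3/(8p^2)}$.

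Fix $\varepsilon\in(0,1)$. By (P2), for $d\ge d_0(\varepsilon)$ the sets of size $d$ contribute at most
$$\exp\{d\log(Cmt')-(1-\varepsilon)d^2/\operatorname{cap}(S)\}$$
to (7). Smaller sets contribute $e^{O(L)}$. Maximizing over $d$ and letting $\varepsilon\downarrow0$ gives $\log\Xi_{t'}\le\{\operatorname{cap}(S)/4+o(1)\}(L+\log m)^2$. This is $O(L^2)$, so the subtracted term is negligible. ∎

For the upper bound, put $\chi(w)=P(\|g\|\le\delta)$ if $k\le L^3$ and $\max w_i\le L^2$, and $\chi(w)=0$ otherwise. For a finite measure $\Lambda$ on $[0,\infty)$ of total mass $|\Lambda|$, put
$$I_k(\Lambda)=\frac1{k!}\int\chi\,d\Lambda^{\otimes k},\qquad I_0(\Lambda)=1 .$$

**Lemma A.3.** *Fix $\varepsilon\in(0,1)$. Put $h=(1-\varepsilon)L/2$ and*
$$\Lambda_d=\Lambda[0,n^{-\varepsilon/4}]+\sup\{\Lambda(S):\operatorname{cap}(S)\le d/h\}.$$
*For large $n$, and for all $k$ and $\Lambda$,*
$$I_k(\Lambda)\le2\sum_{d=0}^k\frac{(|\Lambda|e^{-h/2})^d}{d!}\,\frac{\Lambda_d^{k-d}}{(k-d)!}.$$

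*Proof.* By Markov's inequality, (6) and Lemma A.1, we have $\chi(w)\le2\,\Xi_t^{-1/2}$ for $t=n^{1-\varepsilon/4}$. Call $i$ eligible if $w_i>n^{-\varepsilon/4}$. For such $i$, $tw_i^2/(2z(w_i))\ge e^{2h}$.

Among sets of eligible indices, let $J$ maximize
$$\mathcal H(J)=2h|J|-\sum_{i\ne i'\in J}G(w_i,w_{i'}),$$
and write $U_J=\sum_{i\in J}G(\cdot,w_i)$.

Deleting an index cannot increase $\mathcal H$, so $U_{J\setminus\{i\}}(w_i)\le h$ for $i\in J$. Summing over $i$ gives $\mathcal H(J)\ge h|J|$. By (7), $\chi(w)\le2e^{-h|J|/2}$.

Adding an index cannot increase $\mathcal H$ either. So every eligible $i\notin J$ has $w_i$ in the compact set $S_J=\{U_J\ge h\}$. If $S_J$ has positive capacity, integrating $U_J$ against the measure of (P1) gives $h\le|J|/\operatorname{cap}(S_J)$. Thus $\operatorname{cap}(S_J)\le|J|/h$, and this last bound holds for any set $J$.

We have shown that
$$\chi(w)\le2\sum_{J\subset\{1,\dots,k\}}e^{-h|J|/2}\prod_{i\notin J}\mathbf 1\{w_i\in S_J\cup[0,n^{-\varepsilon/4}]\}.$$
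The set $S_J$ depends only on $(w_i)_{i\in J}$. Integrating the other coordinates first proves the lemma. ∎

For bounded Borel $\varphi$, put $\Psi(c,\varphi)=\sup_S\{c\int_Se^\varphi dQ-\operatorname{cap}(S)/8\}$.

**Lemma A.4.** *Let $m'/L^2\to c<\infty$.*

*(a) We have $\log\sum_kI_k(m'e^\varphi Q_n)\le\Psi(c,\varphi)L^2+o(L^2)$.*

*(b) If $c<c_*$, then $\sum_kI_k(m'Q_n)=O(1)$. For each $A>0$ there is a fixed $k_1$ with $\sum_{k>k_1}I_k(m'Q_n)\le n^{-A}$.*

*Proof.* Lemma A.3 gives
$$\sum_kI_k(\Lambda)\le2\sum_{d\ge0}\frac{y^d}{d!}\exp\{\Lambda_d-(1-\varepsilon)hd/2\},\qquad y=|\Lambda|e^{-\varepsilon h/2}\le n^{-\kappa}. \tag{8}$$
If $\operatorname{cap}(S)\le d/h$, then $(1-\varepsilon)hd/2\ge(1-\varepsilon)^3L^2\operatorname{cap}(S)/8$. Since $\int_Se^\varphi dQ$ is bounded, the exponent in (8) is at most $\{\Psi(c,\varphi)+C\varepsilon+o(1)\}L^2$, uniformly in $d$. This proves (a).

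For (b), choose $\varepsilon$ with $c<(1-\varepsilon)^3c_*$. Then $m'Q_n(S)\le(1-\varepsilon)^3L^2\operatorname{cap}(S)/8$ for all $S$. For small capacities this follows from (5). For the others it follows from (2) and $Q_n\to Q$. The exponent in (8) is therefore at most $o(1)$, and the sum is bounded.

The terms with $d>d_0$ total $O(y^{d_0})$. For $d\le d_0$, (5) gives $\Lambda_d\le n^{-\kappa'}$ with $\kappa'=\kappa'(d_0)>0$. Hence the terms of Lemma A.3 with $d\le d_0$ and $k>k_1$ total $O(n^{-\kappa'(k_1-d_0)})$. Choose $d_0$ large, and then $k_1$. ∎

### A.3 Proof of Theorem 2.1

Let $\bar\mu$ be the network with all spike coordinates set to zero, and put $B(t)=\{\|\bar\mu-\mu^*\|\le t\}$. Let $g_j(x_j)$ be the contribution to $\bar\mu$ of the units of type $\{j\}$.

Let $\mathcal G$ be the event that all slab coordinates are at most $L^2$, and all spike coordinates at most $L^2/(Nn^2)$, in absolute value. Given any indicators, $\mathcal G^c$ has prior probability at most $e^{-L^3}$. On $\mathcal G$,
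$$\|\mu(\beta,\cdot)-\bar\mu\|_\infty\le CL^4/n^2. \tag{9}$$

Given the indicators and hidden biases, $\tilde a_0\sim N(0,V)$, where
$$V=\sigma_n^2\Big(\mathbf 1\{a_0\text{ in the slab}\}+\sum_{T_i=\{0\}}\tanh^2b_i\Big).$$
Condition on the live units and their weights, and suppose there are at most $N/2$ of them. Each other unit independently has type $\{0\}$ with probability $(1+o(1))\lambda^2$. By Chernoff's bound,
$$1\le V\le Cm\quad\text{with conditional probability at least }1-e^{-\kappa m}. \tag{10}$$

**Lemma A.5.** *The quantity $\log\Pi(\mathcal G\cap B(n^{-1/2}))$ is at least $-p\{c-\Psi(c)\}L^2-o(L^2)$ if $c<\infty$, and at least $-o(m)$ if $c=\infty$.*

*Proof.* Fix $S$, either empty or of positive capacity. Require units $1,\dots,r$ to have the true types. Require every other live unit to be simple, with absolute input weight in $S$. This event has probability
$$n^{-O(1)}\exp\{-pm(1-Q(S))+o(m)\}.$$
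Given it, with probability tending to one there are at most $2pm$ simple units and $1\le V\le Cm$.

Placing $\tilde a_0$ and the slab weights of the first $r$ units within $\kappa n^{-1/2}$ of their true values costs a factor $n^{-O(1)}$. The $g_j$ are conditionally independent of these weights and of each other, and Lemma A.2 applies to each. The resulting conditional probability is at least $e^{-CL^2}$, so removing $\mathcal G^c$ does not affect it. Optimize over $S$ if $c<\infty$, and let $Q(S)\uparrow1$ if $c=\infty$. ∎

Let $l_n(f)$ be the log-likelihood ratio of $f$ against $\mu^*$. If $\|f-\mu^*\|\le Cn^{-1/2}$, then $E|l_n(f)|$ is bounded. Jensen's inequality and (9) therefore give
$$\log Z_n\ge\log\Pi(\mathcal G\cap B(n^{-1/2}))-O_P(1). \tag{11}$$
Let $\mathcal F$ be the part of $\mathcal G$ on which at most $L^3$ units have nonempty type.

**Lemma A.6.** *Let $c<\infty$. Replacing $\mu(\beta,\cdot)$ by $\bar\mu$ in the likelihood changes the posterior by $o_P(1)$ in total variation. Moreover, $Z_n\le O_P(1)\Pi(\mathcal F\cap B(\delta))$, and for nonrandom events $A_n$,*
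$$\Pi(A_n\mid D_n)\le O_P(1)\frac{\Pi(A_n\cap\mathcal F\cap B(\delta))}{\Pi(B(n^{-1/2}))}+o_P(1). \tag{12}$$

*Proof.* By Jensen's inequality and Lemma A.5,
$$\int e^{l_n(\bar\mu)}d\Pi\ge e^{-O_P(1)}\Pi(B(n^{-1/2})),\qquad \Pi(B(n^{-1/2}))\ge e^{-CL^2}.$$
For either likelihood, $E\int_Ae^{l_n}d\Pi=\Pi(A)$. A binomial tail bound gives $\Pi(\mathcal F^c)\le2e^{-L^3}$, so $\mathcal F^c$ is negligible in both integrals.

On $\mathcal F$ the functions are bounded by $CL^5$. For such functions,
$$|l_n(f)-l_n(f')|\le\Big(\sum_t|\epsilon^{(t)}|+CnL^5\Big)\|f-f'\|_\infty .$$
With (9), this proves the first assertion and shows that the ratio of the two evidences tends to one.

The functions $\bar\mu$ on $\mathcal F$ have an $n^{-2}$-net in supremum norm of size $e^{O(L^4)}$. For a net point with $\|f-\mu^*\|\ge\delta/2$,
$$Ee^{l_n(f)/2}=\big(Ee^{-(f-\mu^*)^2(x)/8}\big)^n\le e^{-\kappa n\delta^2/L^{10}}=e^{-\kappa L^6}.$$
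By a union bound, $l_n(\bar\mu)\le-L^5$ throughout $\mathcal F\setminus B(\delta)$, with probability tending to one. Markov's inequality for the integral over $A_n\cap\mathcal F\cap B(\delta)$ gives the remaining assertions. ∎

We now bound the numerator in (12), for $c<\infty$. Let $\omega_n=e^{-pm(1+o(1))}$ be the prior probability that no unit is live. The multinomial probability of counts $(k_T)$ of the live types is at most
$$\omega_n\prod_T\frac{m_T^{k_T}}{k_T!},\qquad m_T=\frac{N\,\Pi(T_1=T)}{\Pi(\text{unit 1 is not live})}=(1+o(1))m\lambda^{|T|-1}. \tag{13}$$
For fixed counts, this bound is asymptotically exact. Put $m'=m_{\{1\}}$, and note that $\sum_{|T|\ge2}m_T\le n^{-\kappa}$.

Condition on everything except the output weights of the simple units. Anderson's inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Also, the $g_j$ are orthogonal. So the conditional probability of $B(\delta)$ is at most
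$$P\Big(\Big\|\sum_jg_j\Big\|\le\delta\Big)\le\prod_jP(\|g_j\|\le\delta). \tag{14}$$
Combining (13), (14) and Lemma A.4(a) yields, for each $j$,
$$\int_{\mathcal F\cap B(\delta)}e^{\int\varphi\,dK_j}\,d\Pi\le\exp\big\{[-pc+(p-1)\Psi(c)+\Psi(c,\varphi)+o(1)]L^2\big\}. \tag{15}$$
Taking $\varphi=0$ and using Lemma A.6 gives the upper bound in Theorem 2.1. The lower bound follows from (11) and Lemma A.5. ∎

### A.4 Proof of Theorem 2.2

We need two identifiability estimates. Reading units from their poles follows Fefferman (1994). Restriction to lines and clearing of denominators also appear in Bioli et al. (2026).

**Lemma A.7.** *Fix $k$, $\rho>0$, and $\theta^\circ=(b^\circ,w^\circ)$ with $w^\circ\ne0$. Suppose that $f=a_0+\phi_{\theta^\circ}+\sum_{i\le k}a_i\phi_{\theta_i}$, where $|\theta_i|\le R$ and $|\theta_i\pm\theta^\circ|\ge\rho$. For large $R$, $\|f\|\ge e^{-CR}$, uniformly in the $a_i$ and $\theta_i$.*

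*Proof.* Restrict $f$ to the segment $x'+tx''$, $|t|\le1$, where $x',x''$ are independent and uniform on $[-\frac12,\frac12]^p$. The expected squared norm of the restriction is at most $C\|f\|^2$. A parameter $\theta$ becomes $(b+w\cdot x',w\cdot x'')$. Uniformly over $|\theta|\ge\rho$, the probability that this vector has length below $\rho'$ tends to zero with $\rho'$.

Some segment therefore preserves the separations, keeps the slope of the distinguished unit away from zero, and increases the norm by at most a constant factor. So we may assume $p=1$, with $\theta^\circ$ in a fixed compact subset of $\{w\neq0\}$ and all parameters $O(R)$. After absorbing constant units and changing signs, all slopes are positive.

Put $F(t)=f(t)\prod_i\cosh(b_i+w_it)$, where the product includes the distinguished unit. This is a combination of at most $2^{k+1}$ exponentials with exponents $O(R)$. So $F(t/R)$ solves a monic linear differential equation of bounded order with bounded constant coefficients. By compactness, its initial data are bounded by a constant times its $L^2[-1,1]$ norm. Solutions grow at most like $e^{C|t|}$ in the complex plane. Hence $|F|\le e^{CR}\|f\|$ on any fixed disc.

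In the upper half-plane, unit $i$ has poles at $u_i+\mathrm iqv_i$ for odd $q\ge1$, each with residue $a_i/w_i$. Here $u_i=-b_i/w_i$ and $v_i=\alpha/w_i\ge\kappa/R$. By separation, there is a constant $s_0<v_\circ/2$ such that the square of half-side $s_0$ about $(u_\circ,v_\circ)$ contains no other $(u_i,v_i)$. For $s\in(s_0/2,s_0)$, put
$$\mathcal R_q=\{u+\mathrm iv:|u-u_\circ|<s,\ |qv-v_\circ|<s\}.$$
Only rectangles with $q\le CR$ can contain a pole. Let $\mathsf m$ be the Möbius function. Since $\sum_{q\mid q'}\mathsf m(q)=\mathbf 1\{q'=1\}$, the residue theorem gives
$$\Big|\sum_{q\le CR,\ q\text{ odd}}\frac{\mathsf m(q)}{2\pi\mathrm i}\oint_{\partial\mathcal R_q}f\Big|=\frac1{w^\circ}.$$

There are $O(R)$ zeros of the cosh factors near these rectangles. For a given zero and a given $q$, the values of $s$ that bring $\partial\mathcal R_q$ within $\zeta$ of that zero have measure $O(q\zeta)$. So some $s$ keeps every contour at distance $\kappa R^{-3}$ from all the zeros.

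Each cosh factor then has modulus at least $\kappa R^{-3}$ on the contours. This follows from $|\cosh(u+\mathrm iv)|^2=\sinh^2u+\cos^2v$, using the distance bound when $w_i$ exceeds a small constant, and $|v|\le1$ otherwise. Thus $1/w^\circ\le e^{CR}\|f\|$. ∎

**Lemma A.8.** *There are $\rho,\kappa>0$ with the following property. If $\theta_l,\theta_l'$ are within $\rho$ of $\theta_l^*$ for each $l$, then for all real coefficients, all $w\in\mathbb R$ and all $j$,*
$$\Big\|a_0-a_0'+\sum_l(a_l\phi_{\theta_l}-a_l'\phi_{\theta_l'})+u\tanh(wx_j)\Big\|\ge\kappa\Big\{\sum_{l=0}^r|a_l-a_l'|+\sum_{l=1}^r|a_l||\theta_l-\theta_l'|+|u\tanh w|\Big\}.$$

*Proof.* Fukumizu (1996) proved that $1$, the $\phi_{\theta_l}$ and the components of the $\nabla_\theta\phi_{\theta_l}$ are linearly independent whenever $w_l\ne0$ and $\theta_l\ne\pm\theta_{l'}$. By analyticity, this holds on $\Omega$.

The functions $e_w=\tanh(wx_j)/\tanh w$ extend continuously in $L^2$ to $w\in[0,\infty]$, with endpoints $x_j$ and $\operatorname{sign}x_j$. Adjoining $e_w$ to the above family at the true parameters preserves independence. For $0<w<\infty$, this follows from the cited result and A.2. The function $x_j$ is unbounded along a generic ray on which the others are bounded, and $\operatorname{sign}x_j$ is discontinuous. By compactness, the Gram matrices are uniformly positive definite.

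Finally,
$$a\phi_\theta-a'\phi_{\theta'}=(a-a')\phi_{\theta'}+a(\theta-\theta')\cdot\int_0^1\nabla\phi_{\theta'+t(\theta-\theta')}\,dt .$$
The functions on the right differ from those at the true parameters by $O(\rho)$. Take $\rho$ small. ∎

Shrink $\rho$ so that the balls of radius $\rho$ about the $\pm\theta_l^*$ are disjoint, and so that $\rho$ is below the absolute value of every nonzero coordinate of every $\theta_l^*$.

Define the *excess* of a vector of counts as $\sum_T(|T|-1)k_T$. Let $e_*$ be its true value, let $d_*=\dim\vartheta$, and put $b_n=\omega_n\lambda^{e_*}n^{-d_*/2}$. By (10) and the asymptotic equality in (13),
$$\Pi(B(n^{-1/2}))\ge b_nn^{-o(1)}.$$
By (12), we may discard any event whose intersection with $\mathcal F\cap B(\delta)$ has prior probability at most $b_nn^{-\kappa}$. Note that $n^{-C}\le\lambda\le n^{-\kappa}$.

*Step 1: boundedly many units.* By (13), (14) and Lemma A.4(b), for any $A$ there is a fixed $k_0$ such that configurations with more than $k_0$ live units contribute at most $\omega_nn^{-A}$. We discard them.

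The remaining counts have total prior probability at most $\omega_nL^C$. Given such counts, the probability that $V<1$, or that the slab part of some live $\theta_i$ has length above $R=L^{2/3}$, is smaller than every power of $1/n$. We discard these events too.

*Step 2: every true unit is matched.* From now on, spike coordinates are set to zero. Fix $l$, and remove from $\bar\mu$ the live units within $\rho$ of $\pm\theta_l^*$. By Lemma A.7, the remainder is at distance at least $e^{-CR}=n^{-o(1)}$ from $\mu^*$. On $B(\delta)$, some removed unit $i(l)$ must therefore have $|a_{i(l)}|\ge n^{-o(1)}$. Its type contains $T_l^*$. The units $i(l)$ are distinct, so the excess is at least $e_*$.

*Step 3: wrong structures.* Fix the counts, the matching and its signs. There are boundedly many choices. Consider the $d_*$ coordinates consisting of $\tilde a_0$, the $a_{i(l)}$, and the coordinates of $\theta_{i(l)}$ in $T_l^*$. Given $V\ge1$ and all other live weights, they have a bounded density. By Lemma A.8, their values compatible with Step 2 and $B(\delta)$ form a set of diameter at most $\delta n^{o(1)}$. This set has probability at most $n^{-d_*/2+o(1)}$.

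If the excess is above $e_*$, then (13) bounds the contribution by $b_n\lambda n^{o(1)}$, which we discard.

If the excess equals $e_*$ but $\mathcal T$ fails, there is an unmatched simple unit. Let $w$ be its input weight, and include its output weight among the free coordinates. Lemma A.8 confines that weight to an interval of length $C\delta/|\tanh w|$. Averaging over $w$ gives an extra factor
$$E\min\{1,C\delta/|\tanh w|\}=n^{-1/2+o(1)}.$$
We discard this case as well. Hence $\mathcal T$ holds a posteriori.

*Step 4: normality.* By Step 2 and Lemma A.8, the event $\mathcal T\cap\{V\ge1\}\cap\{|\vartheta-\vartheta^*|\le C\delta\}$ holds a posteriori. Given this event, the prior density of $\vartheta$ is $1+o(1)$ times the uniform density on the ball. With $u=\sqrt n(\vartheta-\vartheta^*)$, Taylor's formula gives
$$l_n(\bar\mu)=u^\top\Delta_n-\tfrac12u^\top\mathcal Iu+O_P(L^{24}/\sqrt n),$$
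uniformly on $|u|\le CL^8$. The matrix $\mathcal I$ is invertible by Fukumizu's result, and $\Delta_n\rightsquigarrow N(0,\mathcal I)$. Together with Lemma A.6, this proves the total variation statement. The claim on intervals follows from (9) and the delta method, since one coordinate of $\dot\mu(x_0)$ equals $1$. ∎

### A.5 Proof of Theorem 2.3

**(i)** Let $c<\infty$. By (12), (15), Lemma A.5 and Markov's inequality, for each bounded $\varphi$ and each $\varepsilon'>0$, a posteriori
$$\int\varphi\,dK_j\le\{\Psi(c,\varphi)-\Psi(c)+\varepsilon'\}L^2. \tag{16}$$
For $\varphi\equiv t$ we have $\Psi(c,\varphi)=\Psi(ce^t)$. Letting $t\to0$ from either side proves (i).

For $\varphi=t\mathbf 1_A$ with $t>0$, we have $\Psi(c,\varphi)\le\Psi(c)+c(e^t-1)Q(A)$. Hence, for each $A$ and $\varepsilon>0$, a posteriori
$$K_j(A)\le\{Q(A)+\varepsilon\}m. \tag{17}$$

If $c=\infty$, then (11) and Lemma A.5 give $Z_n\ge e^{-o_P(m)}$. Events of prior probability $e^{-\kappa m}$ are then negligible under the posterior. Binomial tail bounds give both (i) and (17).

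**(ii)** By (3), the objective is continuous in $W$ and tends to $-\infty$. Each maximizer gives a subgradient $Q[0,W]$ of $\Psi$ at $c$. So $W_c$ is unique and $\Psi'(c)=Q[0,W_c]>0$.

Let $(S_k)$ be any maximizing sequence in (2). By Section A.1, $(S_k^\sharp)$ is also maximizing. Its right endpoint therefore tends to $W_c$, and $Q(S_k^\sharp)-Q(S_k)\to0$. In the coordinate $s$,
$$Q(S_k^\sharp)-Q(S_k)\ge\int_{S_k\setminus S_k^\sharp}\{\psi(|S_k|)-\psi(s)\}\,ds .$$
Since $\psi$ is continuous and strictly decreasing, $Q(S_k\cap(W_c,\infty))\to0$.

For $\varphi=t\mathbf 1_{(W_c,\infty)}$, only sets within $c(e^t-1)$ of optimality in (2) can make $\Psi(c,\varphi)$ exceed $\Psi(c)$. Thus $\Psi(c,\varphi)-\Psi(c)=o(t)$ as $t\downarrow0$. By (16), $K_j((W_c,\infty))\le\varepsilon m$ a posteriori. Now apply (17) to $A\cap[0,W_c]$ and to $[0,W_c]\setminus A$, and use (i).

**(iii)** We first prove an approximation fact. *Given an odd continuous $f$ on $[-1,1]$ and $R,\zeta>0$, there is $d$ such that for any $d$ distinct weights in $(0,R]$, the span of the $\tanh(w_i\,\cdot)$ comes within $\zeta$ of $f$ in supremum norm.*

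Suppose not. The Hahn–Banach theorem gives signed measures $\nu_d$ on $[0,1]$, of norm one, such that $\int f\,d\nu_d\ge\zeta$ and $w\mapsto\int\tanh(wx)\,d\nu_d(x)$ has $d$ zeros in $(0,R]$. Along a subsequence with weak-* limit $\nu$, these functions converge locally uniformly on $|\operatorname{Im}w|<\pi/2$. By Hurwitz's theorem, the limit vanishes identically. All odd Taylor coefficients of tanh are nonzero, so all odd moments of $\nu$ vanish. Then $\int f\,d\nu=0$, a contradiction.

Choose $j$ with $x_{0j}\ne0$, and let $\zeta\in(0,1/2)$. Take an odd continuous $f$ with $f(x_{0j})=2$ and $Ef(x_j)^2\le\zeta^2$. Choose $R$ with $Q(R,\infty)<q_*/2$, and take $d$ as above.

Cut $[0,R]$ into intervals of a small fixed length $\ell$. By (i) and (17), a posteriori at least $\kappa/\ell$ of them contain the absolute input weight of a unit of type $\{j\}$. So, for small $\ell$, there are $d$ such weights in $[\ell,R]$ that are $\ell$-separated. Select these units by a rule that depends only on the indicators and input weights.

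By linear independence and compactness, the coefficient vector $a$ that approximates $f$ is bounded independently of $n$. Also, all spike coordinates are at most $1/n$ a posteriori, because the complement has prior probability at most $CNe^{-N^2n^2/2}$ and $Z_n\ge e^{-O_P(m)}$. Hence the same combination $\tilde g$ of the actual units, with signs adjusted, is within $2\zeta$ of $f(x_j)$.

Given the indicators and all other weights, the posterior of these $d$ output weights is Gaussian. By the Cauchy–Schwarz inequality, the conditional variance of $\mu(\beta,x_0)$ is at least
$$\frac{\tilde g(x_0)^2}{|a|^2/\sigma_n^2+\sum_t\tilde g(x^{(t)})^2}\ge\frac1{16\,n\zeta^2}.$$
The last inequality holds with probability tending to one, by the law of large numbers for $f(x_j)^2$. Every interval of length $2M/\sqrt n$ therefore has posterior probability at most $4M\zeta+o_P(1)$, uniformly in its center. Let $\zeta\downarrow0$. ∎

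### A.6 Proof of Theorem 2.4

Let $r_1$ be the number of true first-layer units. On $\mathcal T$, there is a set $U$ of $r_2$ second-layer units such that at most $r_1$ first-layer units have both a slab connection from an input and a slab connection into $U$. For fixed $U$, this count is binomial with mean $(1+o(1))pr_2m$. There are boundedly many $U$, so
$$\Pi(\mathcal T)\le e^{-pr_2cL^2+o(L^2)}.$$

To bound $Z_n$ below, embed the true network and let $U$ be its second layer. Only boundedly many weights are not attached to the other first-layer units. Give these their true indicators, at cost $n^{-O(1)}$. Second-layer units outside $U$ then have no effect on $\bar\mu$.

Fix $S$ as in Lemma A.5. Require each other first-layer unit to satisfy one of the following:

- it has no slab connection into $U$;
- it has no slab coordinate in $\theta_i$;
- it has exactly one of each, and the latter is either its bias or an input weight with absolute value in $S$.

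This has probability $\exp\{-pr_2m(1-Q(S))+o(m)\}$.

The pre-activation of each unit in $U$ now consists of the embedded units, an intercept whose variance obeys (10), and $p$ sums of the form $g$. These $pr_2$ sums are conditionally independent. Apply Lemma A.2 to each. Place the intercepts and embedded weights within $n^{-1/2}$ of their true values, at cost $n^{-O(1)}$.

The upper layers are Lipschitz near their true weights, and (9) holds with $L^C$ in place of $L^4$. So, on $\mathcal G$, the network is within $Cn^{-1/2}$ of $\mu^*$. Removing $\mathcal G^c$ as in Lemma A.5, applying Jensen's inequality and optimizing over $S$ gives
$$\log Z_n\ge-pr_2\{c-\Psi(c)\}L^2-o_P(L^2).$$
Since $\int_{\mathcal T}e^{l_n}d\Pi=O_P(\Pi(\mathcal T))$, the theorem follows. ∎

### A.7 Proof of Corollary 3.1

Write $\pi_n=f_0+f_1$ for the weighted spike and slab densities, and let $\eta=\eta_n(c)\in(0,1)$. Then $\pi_n^\eta=f_1^\eta+\tilde f$, where $\max(0,f_0^\eta-f_1^\eta)\le\tilde f\le f_0^\eta$. Gaussian integration gives
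$$\frac{\int f_1^\eta}{\int f_0^\eta}=\Big(\frac{\lambda_0}{1-\lambda_0}\Big)^\eta\Big(\frac{\sigma_1}{\sigma_0}\Big)^{1-\eta}=(1+o(1))\,n^{-u\eta+v(1-\eta)}\to0 .$$
So the normalized prior has the form (1), with slab $N(0,\sigma_1^2/\eta)$ and
$$m=(1+o(1))\,n^{2(u+v)(\eta_0-\eta)}=(1+o(1))\,cL^2 .$$
Its spike density is at most twice the density of $N(0,\sigma_0^2/\eta)$. Since $v>\nu+2$, the tail condition in A.3 holds. ∎
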